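# Optimality of timescale separation in stochastic multilayer systems: force, dissipation and information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many natural systems run on widely separated timescales, and we ask what they gain from it. We consider $N$ overdamped Langevin layers with additive noise, coupled by smooth forces of finite mean square. Each layer is charged for its mean-square interaction force and for the entropy it produces over its own timescale. When interactions and timescales can be chosen freely, we determine exactly which budgets can sustain a given smooth, positive steady state. The answer is a union of explicit regions, one for each ordering of the layers. Every nonequilibrium network is outperformed by an infinitely separated hierarchy with the same steady state, though generally with different interactions. Conversely, for any linear cost that prices every force, coming within a small $\delta$ of the minimum requires timescale ratios $O(\delta)$ along every conditional dependence. For harmonically confined layers under force budgets, we obtain the largest total correlation on any directed graph. We also obtain the largest mutual information of a loop between two such scalar layers at any finite timescale ratio, provided the faster layer has the larger budget. The characterization of force budgets extends to finite-state layers that are reversible in isolation.

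## I. INTRODUCTION

Neural circuits, signaling pathways and ecosystems couple processes whose characteristic times differ by orders of magnitude. Such a separation is usually treated as a limit in which fast variables can be eliminated [4]. Nicoletti and Busiello showed that it also organizes information [1–3]. The joint distribution becomes a product of conditionals, each layer being conditioned on slower ones. Feedback interactions (slow to fast) generate information, whereas direct interactions (fast to slow) only relay it.

These results say which layers share information once the timescales are separated. They leave open how much can be shared, and whether separation is a good way of sharing it. For a linear two-layer loop, Ref. [1] observed that the mutual information tends to be largest in the separated limit. For nonlinear networks with comparable timescales, however, the steady state is unknown and no direct comparison is available.

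In this work we reverse the problem. We fix the steady state, and with it every equal-time information measure, and we ask what it costs to sustain. For Langevin layers with additive noise and freely chosen interactions, we find the exact trade-off between force and dissipation in all layers at once (Theorem 1). Its optimal points are realized by the separated hierarchies of Ref. [1], and networks of nearly minimal cost must themselves be nearly separated (Theorem 2). For harmonic confinement we derive exact information capacities (Theorems 3 and 4). Finally, we treat discrete states (Theorem 5).

Our starting point is the known fact that information flows sum to zero in a steady state [5–7]. Ripsman, Kell and Hilfinger, and rigorously Anderson [8], used it to show that the components of a unit-birth network cannot all have sub-Poissonian noise. Matsumoto, Sasa and Dechant bounded the dissipation of a subsystem in terms of its information flow and Fisher information [9]. The results of Donsker and Varadhan [10] and of Bogachev and Röckner [11] give one bound on a rate-weighted sum of forces, which loses control of the slow layers as the timescales spread. The least total dissipation needed to hold a target distribution was studied in Ref. [12]. The new step here is to apply the balance of flows recursively to marginals. This reveals an ordering hidden in every steady state and gives one bound per layer, and we show that all these bounds can be saturated together.

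## II. FORCE AND DISSIPATION IN MULTISCALE LANGEVIN NETWORKS

### A. General formalism

Consider layers $x_\mu\in\mathbb R^{M_\mu}$, $\mu=1,\dots,N$, driven by independent white noises:

$$
\tau_\mu\dot x_\mu=-\nabla U_\mu(x_\mu)+b_\mu(x_1,\dots,x_N)+\sqrt{2\tau_\mu}\,\xi_\mu . \tag{1}
$$

This is the scaling of Ref. [1], with constant diffusion matrices absorbed into the coordinates. The smooth potentials $U_\mu$ are fixed throughout and may be zero. Every other force, including any nonconservative force within a layer, belongs to the smooth interaction $b_\mu$.

For a density $p$, we write $\langle\cdot\rangle$ for averages, $\|u\|^2=\langle|u|^2\rangle$, and $p_S$ for the marginal on a set $S$ of layers. For $\mu\in S$ we define

$$
s_\mu^S=\nabla_\mu(\log p_S+U_\mu), \tag{2}
$$

and we drop the superscript when $S$ contains all layers. Logarithms are natural. The stationary Fokker-Planck equation reads

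$$
\sum_\mu \frac1{\tau_\mu}\nabla_\mu\cdot(p\,v_\mu)=0,\qquad v_\mu=b_\mu-s_\mu . \tag{3}
$$

A *network* is a choice of timescales $\tau_\mu>0$ and interactions $b_\mu$, together with a probability density $p$ that solves Eq. (3) and for which $\|b_\mu\|$ and $\|\nabla U_\mu\|$ are finite. We call $p$ its steady state. It is smooth and positive by ellipticity [13].

Each layer has two costs,

$$
P_\mu=\|b_\mu\|^2,\qquad Q_\mu=\|v_\mu\|^2 . \tag{4}
$$

The *force* $P_\mu$ measures the strength of the interactions received by the layer. The *dissipation* $Q_\mu$ is $\tau_\mu$ times its entropy production rate [7]. The factor $\tau_\mu$ makes this cost dimensionless, whereas the rate itself can be lowered at will by slowing all layers together. The network is at equilibrium when all $Q_\mu$ vanish. In that case $b_\mu=s_\mu$, and $p$ does not depend on the timescales.

We call a density *admissible* if it is smooth and positive, with $\|\nabla U_\mu\|$ and $\|\nabla\log p\|$ finite. Then $\nabla p$ is integrable, so marginals can be weakly differentiated under the integral sign, and

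$$
s_\mu^S=\mathbb E[s_\mu\mid x_S]. \tag{5}
$$

Moreover, $p_S$ is locally bounded away from zero, so $\log p_S\in W^{1,1}_{\rm loc}$.

### B. Balance of information flows

We first justify the integrations by parts that we need, following the standard argument [11, 13]. Let $f_\mu=b_\mu-\nabla U_\mu$ and $\vartheta(u)=n\tanh(u/n)$. Let $\chi_R=\chi(\cdot/R)$, where $0\le\chi\le1$ is smooth, compactly supported and equal to one near the origin. Testing Eq. (3) against $\chi_R\,\vartheta(\log p)$ gives

$$
\sum_\mu\frac{\big\langle\chi_R\,\vartheta'(\log p)\,(\nabla_\mu\log p-f_\mu)\cdot\nabla_\mu\log p\big\rangle}{\tau_\mu}
=\sum_\mu\frac{\langle\vartheta(\log p)f_\mu\cdot\nabla_\mu\chi_R\rangle+\int\Theta(p)\,\nabla_\mu^2\chi_R\,dx}{\tau_\mu},
$$

where $\Theta(u)=\int_0^u\vartheta(\log w)\,dw$. Since $|\Theta(p)|\le np$, the right-hand side vanishes as $R\to\infty$. On the left we use $(r-f)\cdot r\ge(|r|^2-|f|^2)/2$ and $0\le\vartheta'\le1$. Letting $R\to\infty$ and then $n\to\infty$, Fatou's lemma yields $\|\nabla\log p\|<\infty$. Hence every steady state is admissible and every $Q_\mu$ is finite.

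Next, we have

$$
\sum_\mu\frac1{\tau_\mu}\langle v_\mu\cdot\nabla_\mu\psi\rangle=0 \tag{6}
$$

for every $\psi\in W^{1,1}_{\rm loc}$ with $\|\nabla\psi\|<\infty$. For compactly supported $\psi$, this follows from Eq. (3) because $pv_\mu$ is smooth. It extends to bounded $\psi$ by multiplying with $\chi_R$, and then to all such $\psi$ by truncation.

Choosing $\psi=\log p_S+\sum_{\mu\in S}U_\mu$ gives the following balance.

**Lemma 1.** *For every network and every nonempty set $S$ of layers,*

$$
\sum_{\mu\in S}\frac{\Phi_\mu^S}{\tau_\mu}=0,\qquad \Phi_\mu^S=\langle v_\mu\cdot s_\mu^S\rangle . \tag{7}
$$

The quantity $\Phi_\mu^S/\tau_\mu$ is the information flow, that is, the rate at which layer $\mu$ learns about the rest of $S$ [7]. By Eq. (5), $\Phi_\mu^S=\langle(b_\mu-s_\mu^S)\cdot s_\mu^S\rangle$, and therefore

$$
P_\mu=\|s_\mu^S\|^2+\|b_\mu-s_\mu^S\|^2+2\Phi_\mu^S . \tag{8}
$$

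## III. OPTIMAL NETWORKS VIA ORDERINGS OF THE LAYERS

### A. Hierarchies and their realization at finite timescales

Fix an admissible $p$ and an ordering $\sigma$ of the layers, read from fast to slow. Let $S_\mu$ consist of $\mu$ and all later layers, and set

$$
g_\mu=s_\mu^{S_\mu},\qquad J_\mu^\sigma=\|g_\mu\|^2,\qquad \Delta_\mu^\sigma=\|s_\mu-g_\mu\|^2=\|s_\mu\|^2-J_\mu^\sigma . \tag{9}
$$

Thus $J_\mu^\sigma$ is the Fisher information, relative to $e^{-U_\mu}$, of layer $\mu$ conditioned on the slower layers.

A *hierarchy* with steady state $p$ is an ordering together with forces $b_\mu\in L^2(p)$ such that

$$
\mathbb E[b_\mu\mid x_{S_\mu}]=g_\mu\quad\text{for all }\mu . \tag{10}
$$

Its costs are defined by Eq. (4). Equation (10) says that the conditional density of each layer is a stationary solution, with zero current, of its Fokker-Planck operator averaged over the faster layers. This is the structure of the separated solution in Ref. [1].

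We will use the hierarchies $b_\mu^t=g_\mu+t_\mu(s_\mu-g_\mu)$, with $0\le t_\mu\le1$. Since $g_\mu$ is orthogonal to $s_\mu-g_\mu$, their costs are

$$
P_\mu^t=J_\mu^\sigma+t_\mu^2\Delta_\mu^\sigma,\qquad Q_\mu^t=(1-t_\mu)^2\Delta_\mu^\sigma . \tag{11}
$$

For $t=0$ the layers are linked by feedback interactions only. Increasing $t$ switches on direct interactions, and $t=1$ is equilibrium.

We now realize any hierarchy as a limit of networks whose steady state is exactly $p$. Label the layers so that the ordering is $1,\dots,N$. The field $w_\mu=b_\mu-s_\mu$ has zero conditional mean given $x_{S_\mu}$, and in particular $w_1=0$.

For $\mu>1$, let $y=(x_1,\dots,x_{\mu-1})$ and consider the functions $p^{-1}\nabla_y\cdot\Psi$ with $\Psi\in C_c^\infty$. If $u\in L^2(p)$ is orthogonal to all of them, then $\nabla_yu=0$ in the sense of distributions, so $u$ depends only on $x_{S_\mu}$. Their closure therefore contains every component of $w_\mu$. Given $\eta>0$, we can thus choose $\Psi^{ij}_{\mu\nu}\in C_c^\infty$, for $\nu<\mu$, such that the first term of

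$$
\tilde v_\mu^i=\frac1p\sum_{\nu<\mu}\sum_j\frac{\partial\Psi_{\mu\nu}^{ij}}{\partial x_\nu^j}
-\frac1p\sum_{\nu>\mu}\frac{\tau_\mu}{\tau_\nu}\sum_j\frac{\partial\Psi_{\nu\mu}^{ji}}{\partial x_\nu^j} \tag{12}
$$

defines a vector field within $\eta/2$ of $w_\mu$.

The field $\tilde v$ solves Eq. (3) for all timescales, because the mixed derivatives cancel in pairs. The second term of Eq. (12) has norm $O(\epsilon)$ when all ratios $\tau_\mu/\tau_{\mu+1}$ are at most $\epsilon\le1$. Taking the smooth forces $\tilde b_\mu=s_\mu+\tilde v_\mu$, we conclude the following.

**Lemma 2.** *Given a hierarchy with admissible steady state $p$ and given $\eta>0$, there is $\epsilon>0$ with the following property. For all timescales whose consecutive ratios along the ordering are at most $\epsilon$, some network has steady state exactly $p$ and forces satisfying $\|\tilde b_\mu-b_\mu\|\le\eta$.*

### B. The ordering hidden in a steady state

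We turn to the converse, beginning with an arbitrary network of two layers. By Lemma 1, one of the two flows within $S=\{1,2\}$ is nonnegative, say that of layer 1. Equation (8) then gives $P_1\ge\|s_1\|^2$. Lemma 1 with $S=\{2\}$ similarly gives $P_2\ge\|s_2^{\{2\}}\|^2$. These two bounds are exactly the forces of the pure feedback hierarchy in which layer 1 is fast. Notice that layer 1 need not be the faster layer of the original network.

For $N$ layers, start with $S$ equal to the whole network. By Lemma 1, some $\mu\in S$ has $\Phi_\mu^S\ge0$. Place it first, remove it from $S$, and repeat. This is possible because Lemma 1 holds for every marginal, even though the remaining layers are no longer Markovian. We obtain an ordering, which we call *hidden*, such that

$$
\Phi_\mu^{S_\mu}\ge0\quad\text{for every }\mu . \tag{13}
$$

For this ordering, Eq. (8) gives $P_\mu-J_\mu^\sigma\ge\|b_\mu-g_\mu\|^2$. The triangle inequality for $g_\mu$, $b_\mu$ and $s_\mu$ then yields

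$$
P_\mu\ge J_\mu^\sigma,\qquad \sqrt{P_\mu-J_\mu^\sigma}+\sqrt{Q_\mu}\ \ge\ \sqrt{\Delta_\mu^\sigma}\qquad\text{for all }\mu . \tag{14}
$$

Conversely, suppose that some nonnegative numbers $(P_\mu,Q_\mu)$ satisfy Eq. (14). Take $t_\mu=\max\{0,\,1-\sqrt{Q_\mu/\Delta_\mu^\sigma}\}$, with $t_\mu=0$ if $\Delta_\mu^\sigma=0$. By Eq. (11), $P_\mu^t\le P_\mu$ and $Q_\mu^t\le Q_\mu$.

Suppose, finally, that these numbers are the costs of a network with hidden ordering $\sigma$, and that $P_\mu^t=P_\mu$ for all $\mu$. Then $\|b_\mu-g_\mu\|\le t_\mu\sqrt{\Delta_\mu^\sigma}$. If $t_\mu=0$, this means that $b_\mu=b_\mu^t$. If $t_\mu>0$, we also have $\|b_\mu-s_\mu\|=(1-t_\mu)\sqrt{\Delta_\mu^\sigma}$, so the triangle inequality is an equality and again $b_\mu=b_\mu^t$. Lemma 1 for the whole network now reads $\sum_\mu(1-t_\mu)\Delta_\mu^\sigma/\tau_\mu=0$, which forces every $Q_\mu$ to vanish.

Call a budget $(P_\mu,Q_\mu)_{\mu\le N}$ of nonnegative numbers *attainable* for $p$ if, for every $\eta>0$, some network with steady state $p$ exceeds none of its entries by more than $\eta$. The finitely many regions (14) are closed, and they are preserved when a budget is increased. Together with Lemma 2, this proves our main result.

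**Theorem 1.** *Let $p$ be admissible.*

*(a) A budget is attainable for $p$ if and only if it satisfies Eq. (14) for some ordering $\sigma$. It is then attained in the limit of infinite timescale separation along $\sigma$.*

*(b) For every network with steady state $p$, some hierarchy with the same steady state has no larger force and no larger dissipation in any layer. If the network is out of equilibrium, at least one force can be made strictly smaller.*

The gain can be arbitrarily large. Take two scalar layers with $U_\mu=x_\mu^2/2$. Let $x_2$ be standard Gaussian and, given $x_2$, let $x_1$ be Gaussian with mean $\sin kx_2$ and unit variance. The pure feedback hierarchy has $P_1\le1/2$ and $P_2=0$. At equal timescales, Eqs. (7) and (8) instead give

$$
P_1+P_2\ge\|s_2\|^2=k^2\langle\cos^2kx_2\rangle\ge k^2/2,
$$

whatever the interactions and the dissipation.

### C. Nearly optimal networks have separated timescales

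We now show that separation is also necessary. Fix an admissible $p$ and prices $\alpha_\mu>0$ and $\beta_\mu\ge0$, and define

$$
\mathcal C=\sum_\mu(\alpha_\mu P_\mu+\beta_\mu Q_\mu),\qquad
\mathcal C^\sigma=\sum_\mu\Big(\alpha_\mu J_\mu^\sigma+\frac{\alpha_\mu\beta_\mu}{\alpha_\mu+\beta_\mu}\Delta_\mu^\sigma\Big).
$$

The value $\mathcal C^\sigma$ is the cost of the hierarchy with $t_\mu=\beta_\mu/(\alpha_\mu+\beta_\mu)<1$. For a network with steady state $p$ and hidden ordering $\sigma$, Eq. (8) and a completion of the square give

$$
\mathcal C-\mathcal C^\sigma=\sum_\mu\Big[(\alpha_\mu+\beta_\mu)\|b_\mu-b_\mu^t\|^2+2\alpha_\mu\Phi_\mu^{S_\mu}\Big]. \tag{15}
$$

All terms are nonnegative, so by Lemma 2 the infimum of $\mathcal C$ is $\mathcal C_*=\min_\sigma\mathcal C^\sigma$. If $\mathcal C=\mathcal C_*+\delta$, each term is at most $\delta$. For small $\delta$, the ordering $\sigma$ is also a minimizer.

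To bound the timescales, let $\rho(\mu)$ be the set of later layers on which the conditional density $p_{S_\mu}/p_{S_\mu\setminus\mu}$ actually depends, up to null sets. Then $p=\prod_\mu p_{\mu|\rho(\mu)}$, in analogy with Ref. [1].

Fix $\mu$, and let $A$ be the smallest set that contains $\mu$ and satisfies $\rho(\kappa)\subset A$ for all $\kappa\in A$. Integrating out the other layers from fast to slow gives $p_A=\prod_{\kappa\in A}p_{\kappa|\rho(\kappa)}$. Since $\mu$ is the first layer of $A$, it follows that $s_\mu^A=g_\mu$, and hence $\Phi_\mu^A=\Phi_\mu^{S_\mu}$.

For $\nu\in A\setminus\{\mu\}$, the same argument applied to $A_\nu=A\cap S_\nu$ gives $s_\nu^{A_\nu}=g_\nu$. By Eq. (5),

$$
d_\nu:=\langle(s_\nu-g_\nu)\cdot s_\nu^A\rangle=\|s_\nu^A-s_\nu^{A_\nu}\|^2 .
$$

This number is positive. Otherwise $p_A/p_{A_\nu}=\prod_{\kappa\in A\setminus A_\nu}p_{\kappa|\rho(\kappa)}$ would not depend on $x_\nu$. By integrating out its variables from fast to slow and taking ratios, the same would hold for each factor. This is impossible, since the minimality of $A$ implies $\nu\in\rho(\kappa)$ for some $\kappa\in A\setminus A_\nu$.

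For small $\delta$ we therefore have

$$
\Phi_\nu^A=\langle(b_\nu-b_\nu^t)\cdot s_\nu^A\rangle-(1-t_\nu)d_\nu\le-\tfrac12(1-t_\nu)d_\nu ,
$$

and Lemma 1 for the set $A$ gives

$$
\sum_{\nu\in A\setminus\{\mu\}}\frac{\tau_\mu}{\tau_\nu}(1-t_\nu)d_\nu\le2\Phi_\mu^{A}\le\frac{\delta}{\alpha_\mu}. \tag{16}
$$

There are finitely many orderings, so the constants can be chosen uniformly.

**Theorem 2.** *Let $p$ be admissible, $\alpha_\mu>0$ and $\beta_\mu\ge0$. The infimum of $\mathcal C$ over networks with steady state $p$ is $\mathcal C_*$. There are $\delta_0,K>0$, depending only on $p$, the potentials and the prices, with the following property. Every such network with $\mathcal C=\mathcal C_*+\delta$ and $\delta\le\delta_0$ satisfies, for some minimizing ordering,*

$$
\|b_\mu-b_\mu^t\|^2\le K\delta\quad\text{for all }\mu,\qquad \frac{\tau_\mu}{\tau_\nu}\le K\delta\quad\text{for all }\nu\in\rho(\mu).
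$$

*In particular, unless the layers are independent under $p$, no finite choice of timescales attains the infimum.*

## IV. INFORMATION CAPACITY OF MULTISCALE NETWORKS

### A. Bounds that do not depend on the timescales

We now ask how much information a given force budget can sustain. Throughout this section the confinement is harmonic, $U_\mu=|x_\mu|^2/2$, while the interactions remain arbitrary.

Let $\pi$ be the standard Gaussian on all layers. Gross's inequality bounds the relative entropy of a density with respect to a standard Gaussian by half its relative Fisher information [14]. Applying it to each conditional along a hidden ordering gives

$$
D_{\rm KL}(p\,\|\,\pi)\le\tfrac12\sum_\mu J_\mu^\sigma\le\tfrac12\sum_\mu P_\mu \tag{17}
$$

for all timescales. Equality holds for a hierarchy in which each $b_\mu$ depends only on strictly slower layers, since its conditionals are shifted standard Gaussians. Such feedback cascades therefore use the least total force compatible with their steady state.

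To bound information, let $F=\|\nabla_\mu\log p_S\|^2$ and $M=M_\mu$. Stam's inequality states that a density on $\mathbb R^M$ with Fisher information $F'$ has entropy at least $\frac M2\log(2\pi eM/F')$ [15]. We apply it to the conditionals of $x_\mu$ and use Jensen's inequality. The entropy of $x_\mu$ itself is at most $\frac M2\log(2\pi e\|x_\mu\|^2/M)$, and integration by parts gives $\|s_\mu^S\|^2=F+\|x_\mu\|^2-2M$. Hence

$$
I(x_\mu;x_{S\setminus\mu})\le\frac M2\log\frac{F\,\|x_\mu\|^2}{M^2}\le M\log\Big(1+\frac{\|s_\mu^S\|^2}{2M}\Big). \tag{18}
$$

Under budgets $P_\mu\le\bar P_\mu$, Eq. (8) then shows that

$$
\Phi_\mu^S\ge0\quad\Longrightarrow\quad I(x_\mu;x_{S\setminus\mu})\le c_\mu:=M_\mu\log\Big(1+\frac{\bar P_\mu}{2M_\mu}\Big). \tag{19}
$$

Taking $S=\{\mu,\nu\}$, every off-diagonal entry of the mutual information matrix of Ref. [1] obeys $I_{\mu\nu}\le\max(c_\mu,c_\nu)$.

### B. Networks on an arbitrary interaction graph

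Theorem 1 allows the interactions to be rewired. We now keep a directed graph $\mathcal G$ fixed, so that $b_\mu$ may depend only on $x_\mu$ and on the layers with an edge into $\mu$. We maximize the total correlation $\mathcal I=D_{\rm KL}(p\,\|\prod_\mu p_\mu)$. A *source component* is a strongly connected component of $\mathcal G$ with no incoming edge. Let $R$ be the union of the source components.

For the upper bound, let $\mathcal K$ be a source component and let $S\supseteq R$. For $\mu\in\mathcal K$, the force $b_\mu$ depends only on $x_{\mathcal K}$. Equation (5) then gives $\Phi_\mu^S=\Phi_\mu^{\mathcal K}-\|s_\mu^S-s_\mu^{\mathcal K}\|^2$, a form of the splitting of flows in Ref. [7]. Applying Lemma 1 to each $\mathcal K$, we find

$$
\sum_{\mu\in R}\frac{\Phi_\mu^S}{\tau_\mu}=-\sum_{\mathcal K}\sum_{\mu\in\mathcal K}\frac{\|s_\mu^S-s_\mu^{\mathcal K}\|^2}{\tau_\mu}\le0 . \tag{20}
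$$

If $S\ne R$, some layer of $S\setminus R$ must therefore have a nonnegative flow. If $S=R$, the left-hand side vanishes by Lemma 1. Then $\log p_R-\sum_{\mathcal K}\log p_{\mathcal K}$ has zero gradient, so the source components are independent.

Removing $\mu$ from $S$ lowers the total correlation by $I(x_\mu;x_{S\setminus\mu})$. We first remove all layers outside $R$, always choosing one with a nonnegative flow. What remains is the sum of the total correlations of the source components. Within each component we continue in the same way until one layer is left. By Eq. (19),

$$
\mathcal I\le\sum_\mu c_\mu-\sum_{\mathcal K}\min_{\mu\in\mathcal K}c_\mu . \tag{21}
$$

To approach this value, choose in each source component a root that minimizes $c_\mu$. Every layer can be reached from a root, so $\mathcal G$ contains a spanning forest directed away from the roots. Set $b_\mu=0$ at the roots and wherever $\bar P_\mu=0$.

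We add the other layers one at a time, each after its parent. Let $y(t)$ be the stationary trajectory of the parent of $\mu$, and fix $1<k<1+\bar P_\mu/(2M_\mu)$. The law of $y(0)$ has no atoms, so some Borel map $m_0$ sends it to a centered Gaussian on $\mathbb R^{M_\mu}$ with covariance $(k-1/k)\,\mathbb I$. Approximate $m_0$ in $L^2$ by a bounded smooth map $m$, and take $b_\mu=x_\mu-k\,(x_\mu-m(y))$. The stationary solution is

$$
x_\mu(t)=\int_0^\infty ke^{-ku}\,m\big(y(t-\tau_\mu u)\big)\,du+z(t),
$$

where $z$ is an independent centered Gaussian process with equal-time covariance $\mathbb I/k$.

As $\tau_\mu\to0$ and $m\to m_0$, we have $x_\mu\to m_0(y)+z$ in $L^2$, and therefore $P_\mu\to2M_\mu(k-1)<\bar P_\mu$. The limiting pair has mutual information $M_\mu\log k$, and mutual information is lower semicontinuous under weak convergence. Thus $I(x_\mu;y)$ can be made to exceed $c_\mu-\eta$ within the budget, for any $\eta>0$, without changing the layers already built. By the chain rule, $\mathcal I$ is at least the sum of these informations.

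**Theorem 3.** *For harmonically confined layers on any directed graph $\mathcal G$, the supremum of the total correlation over all timescales and all interactions with $P_\mu\le\bar P_\mu$ equals the right-hand side of Eq. (21). It is approached by pairwise feedback interactions along a spanning forest, with separated timescales.*

### C. A two-layer loop at a finite timescale ratio

We now fix the timescales as well, and consider the loop of Ref. [1] between two scalar layers. We parametrize the budgets as $\bar P_\mu=2(\cosh\gamma_\mu-1)$, with $\gamma_\mu\ge0$, and define $a$ by

$$
\tanh a=\frac{\tau_2\sinh\gamma_1+\tau_1\sinh\gamma_2}{\tau_2\cosh\gamma_1+\tau_1\cosh\gamma_2}. \tag{22}
$$

With $\zeta_\mu=\gamma_\mu-a$, this is equivalent to $\sum_\mu\tau_\mu^{-1}\sinh\zeta_\mu=0$. Assume that $\tau_1\le\tau_2$ and $\gamma_1\ge\gamma_2$. Then $0\le\zeta_1\le-\zeta_2\le a$. The case $a=0$ has zero budgets and $I_{12}=0$, so let $a>0$.

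Consider any network within the budgets, and write $I_{12}=\log\cosh a'$ with $a'\ge0$. Set $V_\mu=\langle x_\mu^2\rangle$ and $e_\mu=\partial_\mu\log p+x_\mu/V_\mu$. We use three facts.

- The first inequality in Eq. (18) reads $V_\mu\|e_\mu\|^2\ge\sinh^2a'$.
- Equation (6) with $\psi=x_\mu^2$ gives $\langle v_\mu x_\mu\rangle=0$. Hence $\Phi_\mu=\langle v_\mu e_\mu\rangle$, and $Q_\mu\ge2\theta\Phi_\mu-\theta^2\|e_\mu\|^2$ for every real $\theta$.
- Equation (8) becomes $P_\mu+2=V_\mu+V_\mu^{-1}+\|e_\mu\|^2+Q_\mu+2\Phi_\mu$.

Combining them and minimizing over $V_\mu$, we obtain, for $|\theta|\le1$,

$$
\cosh\gamma_\mu\ge\sqrt{1+(1-\theta^2)\sinh^2a'}+(1+\theta)\Phi_\mu . \tag{23}
$$

Suppose that $a'>a$. Both $\sum_\mu\Phi_\mu/\tau_\mu$ and $\sum_\mu\sinh\zeta_\mu/\tau_\mu$ vanish, so some layer has $\Phi_\mu\ge\sinh a'\sinh\zeta_\mu$. For this layer take $\theta=\tanh\zeta_\mu/\tanh a'$, which lies in $(-1,1)$. The square root then equals $\cosh a'/\cosh\zeta_\mu$, and the right-hand side of Eq. (23) is at least $\cosh(a'+\zeta_\mu)$. This exceeds $\cosh\gamma_\mu$, a contradiction. Thus $a'\le a$.

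To attain the bound, let $p$ be the centered Gaussian with variances $V_\mu=\cosh a/\cosh\zeta_\mu$ and correlation coefficient $\tanh a$. Take the linear forces $b_\mu=s_\mu+\theta_\mu e_\mu$, with $\theta_\mu=\tanh\zeta_\mu/\tanh a$. For this density,

$$
p\,e_1=-\tanh a\,\sqrt{V_2/V_1}\;\partial_2p,
$$

and symmetrically for $e_2$. Equation (3) therefore reduces to $\sum_\mu\theta_\mu/(\tau_\mu V_\mu)=0$, which is Eq. (22). Every step leading to Eq. (23) is now an equality, so $P_\mu=\bar P_\mu$.

**Theorem 4.** *For two harmonically confined scalar layers with fixed $\tau_1\le\tau_2$ and budgets $\bar P_1\ge\bar P_2$, the maximum of $I_{12}$ over all linear and nonlinear interactions is $\log\cosh a$, with $a$ given by Eq. (22). It is attained by linear forces.*

If $\bar P_1>\bar P_2$, this capacity increases strictly as $\tau_1/\tau_2$ decreases, and it tends to $c_1$. The tendency observed in Ref. [1] thus becomes an exact law when networks are compared at equal force.

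## V. EXTENSION TO DISCRETE-STATE SYSTEMS

The hidden ordering also exists for the jump processes with higher-order interactions of Ref. [2]. Let each isolated layer be an irreducible chain on a finite set, with rates $w_\mu^0$ that are reversible with respect to $\pi_\mu$. In the network, layer $\mu$ jumps with rates $w_\mu/\tau_\mu$. These are positive on the same transitions and may depend on all layers. We define

$$
P_\mu=4\Big\langle\sum_{x'}\Big[w_\mu\log\frac{w_\mu}{w_\mu^0}-w_\mu+w_\mu^0\Big]\Big\rangle,\qquad
J_\mu(S)=4\Big\langle\sum_{x'}w_\mu^0\Big[1-\frac{u_S(x')}{u_S(x)}\Big]\Big\rangle, \tag{24}
$$

where $u_S=(p_S/\prod_{\nu\in S}\pi_\nu)^{1/2}$ and the sums run over the jumps $x\to x'$ of layer $\mu$. As in the continuous case, $P_\mu/(4\tau_\mu)$ is the contribution of layer $\mu$ to the relative entropy rate with respect to the uncoupled dynamics.

We use the inequality $w\log(w/w^0)-w+w^0\ge wz-w^0(e^z-1)$, which is an equality when $w=w^0e^z$. The choice $z=\log[u_S(x')/u_S(x)]$ gives

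$$
P_\mu\ge J_\mu(S)+2\Phi_\mu^S,\qquad\Phi_\mu^S=2\Big\langle\sum_{x'}w_\mu z\Big\rangle .
$$

Stationarity of $\langle\log u_S\rangle$ is exactly the balance $\sum_{\mu\in S}\Phi_\mu^S/\tau_\mu=0$. Removing layers as in Sec. III B yields an ordering with $P_\mu\ge J_\mu(S_\mu)$ for all $\mu$.

Conversely, fix a positive $p$ and the ordering $1,\dots,N$. The rates $\hat w_\mu=w_\mu^0\,u_{S_\mu}(x')/u_{S_\mu}(x)$ are in detailed balance with $p_{S_\mu}$. They therefore have $\Phi_\mu^{S_\mu}=0$ and cost exactly $J_\mu(S_\mu)$.

Under $p$, the net probability inflow caused by $\hat w_\mu$ sums to zero on each set of states with fixed $x_{S_\mu}$. Each such set is connected by jumps of the faster layers. Hence the inflow can be cancelled by a nonnegative flux $\Gamma_\mu$ along those jumps, with $\Gamma_1=0$. The rates

$$
w_\nu(x\to x')=\hat w_\nu(x\to x')+\sum_{\mu>\nu}\frac{\tau_\nu}{\tau_\mu}\,\frac{\Gamma_\mu(x\to x')}{p(x)}
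$$

then have steady state exactly $p$, and they converge to $\hat w_\nu$ as the timescales separate.

**Theorem 5.** *For finite-state layers that are irreducible and reversible in isolation, and for positive $p$, a force budget $(P_\mu)$ is attainable if and only if some ordering satisfies $P_\mu\ge J_\mu(S_\mu)$ for all $\mu$. It is then attained in the limit of infinite separation along that ordering.*

## VI. DISCUSSION

We have determined the exact cost of sustaining a joint distribution across Langevin layers with additive noise. The factorized solution of Ref. [1], derived there as a limit, turns out to solve this optimization problem over all nonlinear interactions and all timescales. Three principles complement those of Ref. [1]:

(i) feedback interactions between separated timescales sustain a distribution with the least force;

(ii) direct interactions lower the dissipation at the expense of force, following Eq. (11), until equilibrium is reached;

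(iii) whenever every force has a price and the layers are dependent, minimizing the cost drives the timescales apart.

The comparison is made at fixed costs, not at fixed interaction functions. The optimal hierarchy of Theorem 1 may need links, or many-body interactions, that the original network lacks. Its costs are measured per layer and per own timescale, and its objective is the equal-time distribution.

It also matters that nonconservative forces are counted in $b_\mu$. Suppose that two planar harmonic layers receive the force $\omega\Omega x_\mu$ for free, where $\Omega$ is a rotation by a right angle. Let $p$ be the centered Gaussian with standard marginals and cross-covariance $r\,\mathbb I$, where $0<r<1$. At equal timescales the joint rotation preserves $p$, so $b_\mu=s_\mu$ sustains it at a cost independent of $\omega$. For $\epsilon=\tau_1/\tau_2<1$, stationarity of $\langle x_2\cdot\Omega x_1\rangle$ and the Cauchy-Schwarz inequality give

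$$
\sqrt{P_1}+\epsilon\sqrt{P_2}\ge\sqrt2\,\omega r\,(1-\epsilon).
$$

For large $\omega$, matching the timescales is thus better than separating them. Finding the optimal networks of such driven layers remains open. So do the case of multiplicative noise and the full capacity of the loop when the slower layer has the larger budget.

## References

[1] G. Nicoletti and D. M. Busiello, Stochastic processes with multiple temporal scales: timescale separation and information, arXiv:2509.04946 (2025).

[2] G. Nicoletti and D. M. Busiello, Information propagation in multilayer systems with higher-order interactions across timescales, Phys. Rev. X **14**, 021007 (2024).

[3] G. Nicoletti and D. M. Busiello, Information propagation in Gaussian processes on multilayer networks, arXiv:2405.01363 (2024).

[4] S. Bo and A. Celani, Multiple-scale stochastic processes: decimation, averaging and beyond, Phys. Rep. **670**, 1 (2017).

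[5] A. E. Allahverdyan, D. Janzing, and G. Mahler, Thermodynamic efficiency of information and heat flow, J. Stat. Mech. P09011 (2009).

[6] J. M. Horowitz and M. Esposito, Thermodynamics with continuous information flow, Phys. Rev. X **4**, 031015 (2014).

[7] J. M. Horowitz, Multipartite information flow for multiple Maxwell demons, arXiv:1501.05549 (2015).

[8] D. F. Anderson, Noise tradeoffs, stationary information flow, and structural balance in unit-birth networks, arXiv:2605.15401 (2026), and the work of Ripsman, Kell and Hilfinger cited there.

[9] K. Matsumoto, S.-i. Sasa, and A. Dechant, Learning rate matrix and information-thermodynamic trade-off relation, arXiv:2504.09981 (2025).

[10] M. D. Donsker and S. R. S. Varadhan, Asymptotic evaluation of certain Markov process expectations for large time, I, Commun. Pure Appl. Math. **28**, 1 (1975).

[11] V. I. Bogachev and M. Röckner, Regularity of invariant measures on finite and infinite dimensional spaces and applications, J. Funct. Anal. **133**, 168 (1995).

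[12] J. M. Horowitz, K. Zhou, and J. L. England, Minimum energetic cost to maintain a target nonequilibrium state, Phys. Rev. E **95**, 042102 (2017).

[13] V. I. Bogachev, N. V. Krylov, M. Röckner, and S. V. Shaposhnikov, *Fokker-Planck-Kolmogorov Equations* (American Mathematical Society, 2015).

[14] L. Gross, Logarithmic Sobolev inequalities, Am. J. Math. **97**, 1061 (1975).

[15] A. J. Stam, Inf. Control **2**, 101 (1959); A. Dembo, T. M. Cover, and J. A. Thomas, Information theoretic inequalities, IEEE Trans. Inf. Theory **37**, 1501 (1991).
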